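# Supervisory Control of Discrete Event Systems under Replay Attacks with Unbounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies supervisory control against an attacker who records sensor readings, plays them back later, and alters control commands at the same time. Neither the number nor the length of the recordings is bounded, so the attacker is not a finite automaton and a supervisor may need infinite memory. A trusted event divides the operation of the plant into sessions. We assume that a recorded session is played back from its beginning, and that the recorder stores the readings delivered to the supervisor. Under these assumptions, we prove that the existence of a supervisor is decidable for finite partially observed plants and $\omega$-regular specifications, and that a supervisor can be synthesized as a program. The problem is TOWER-complete. When the objective is safety under attack and deadlock-freeness without attack, it suffices to run a finite-state supervisor whose attack model is revised a bounded number of times. The problem becomes undecidable if playback may start in the middle of a recording, or if the recorder also stores the true readings during playback.

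## I. Introduction

Replay is among the simplest attacks on a cyber-physical system. The attacker records sensor readings during normal operation, and later feeds them to the controller while it manipulates the actuators. The usual defense is to make the system produce something that cannot have been recorded. Watermarks do this in linear control [2], and nonces do it in security protocols [3].

For discrete event systems, [4] detects attacks and then disables the controllable events, while [5]–[7] synthesize supervisors that tolerate altered readings. Zheng, Shu and Lin [1] treat joint sensor and actuator attacks, letting each vulnerable reading be replaced by a string from an attack language. They also allow this language to depend on the observation history, but require the dependence to be computed by a finite automaton. Later algorithms for checking CA-observability [8] and for nonblocking control [9] likewise use finite-state attack models.

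A recorder is a history-dependent attacker that is not of this kind. Fritz and Zhang [10] detect replay by permuting the transmitted signals. The closest work to ours is that of Wang, Bozkurt and Pajic [11]. They model replay with a memory of given size by finite transducers, and note that replay without a memory bound lies beyond that formalism.

Finite approximations do not close this gap. A supervisor designed for one memory size can fail for a larger one. Moreover, we give a six-state plant that has a safe nonblocking supervisor against the unbounded recorder, but has none under any finite-state attack model that covers the recorder.

To our knowledge, this paper gives the first exact synthesis procedure against a recorder with unbounded memory. We assume that a trusted event separates sessions, that records are played back from their beginning, and that the recorder stores the delivered readings. The results are as follows.

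1. Supervisor existence is decidable for $\omega$-regular specifications, and for safety combined with nonblockingness in the absence of attacks. A computable supervisor can be synthesized (Theorem 2). Thus it can be decided automatically whether a plant admits a challenge-response defense.
2. For safety combined with attack-free deadlock-freeness, a finite-state attack model suffices if it may be revised on line a bounded number of times (Theorem 3).
3. The problem is TOWER-complete, already for this simplest objective (Theorem 4).
4. The problem is undecidable if playback may start inside a record, or if the true readings are recorded during playback (Theorem 5).

The core is a solution of parity games in which some moves are allowed only if the word being written has never been written before (Theorem 1). Games on data words [12], [13] also test for repetitions, but their data are atomic. Here the stored words are built letter by letter by both players. Set automata [14] store such words, but have no opponent. Our proof borrows two ideas: summarizing a subgame by a set of promised outcomes, as in pushdown games [15], and passing to a history after which nothing changes, as in locking sequences [16].

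Section II introduces the model and Section III states the problem. Section IV reduces it to a game, which Section V solves. Section VI gives the structure of safety supervisors. Section VII contains the lower bounds, and Section VIII concludes. Proofs are in the appendices.

## II. Discrete Event Systems under Replay Attacks

The plant is a finite deterministic automaton $G=(Q,\Sigma,\delta,q_0,Q_m)$ with safe states $Q_H\subseteq Q$. The controllable, uncontrollable and observable events form the sets $\Sigma_c$, $\Sigma_{uc}$ and $\Sigma_o$, and $P$ is the projection onto $\Sigma_o$. The set of prefixes of $w$ is $Pr(w)$, and "closed" means prefix-closed. The set of commands is $\Gamma=\{\gamma\subseteq\Sigma:\Sigma_{uc}\subseteq\gamma\}$. A supervisor is any map $\mathcal S:\Sigma_o^*\to\Gamma$.

Actuator attacks are as in [1]. For a given $\Sigma_c^a\subseteq\Sigma_c$, the command $\gamma$ may be replaced by any member of
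$$\Delta(\gamma)=\{(\gamma-\gamma')\cup\gamma'':\gamma',\gamma''\subseteq\Sigma_c^a\}.$$

Let $B=\Sigma_o^a\subseteq\Sigma_o$ be the set of attackable readings. An event $\#\in\Sigma_o-B$ ends a *session*, such as a batch or a production cycle. Sessions may be arbitrarily long. Write an observation as $t=t_1\#\cdots t_k\#t_{k+1}$, where no $t_j$ contains $\#$. The *record* $w_j$ of session $j$ is the projection of $t_j$ onto $B$. The current record and the attacker's *library* are
$$rec(t)=w_{k+1},\qquad Lib(t)=Pr(w_1)\cup\dots\cup Pr(w_k).$$

**Definition 1.** An *attacked system* is a finite directed multigraph $M=(Y,y_0,T,T_r)$ with initial state $y_0$. Each transition in $T$ carries a command and an output in $\Sigma_o\cup\{\varepsilon\}$. The transitions in $T_r\subseteq T$ are *playback transitions*, and their outputs are in $B$.

Let $\rho_1\rho_2\cdots$ be a path from $y_0$, and let $t^i$ be the output of its first $i$ transitions. The path is *feasible* if
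$$\rho_i\in T_r\ \Rightarrow\ rec(t^i)\in Lib(t^i).$$
A *run under* $\mathcal S$ is an infinite feasible path in which each $\rho_i$ carries the command $\mathcal S(t^{i-1})$.

The plant $G$ determines the following attacked system $M_G$. Its states are pairs $(q,m)\in Q\times\{0,1\}$, where $m=1$ means that playback is possible, and $y_0=(q_0,1)$. For each $\gamma\in\Gamma$, $\gamma_a\in\Delta(\gamma)$ and $\sigma\in\gamma_a$ with $\delta(q,\sigma)=q'$, the following transitions leave $(q,m)$ with command $\gamma$.

- If $\sigma\notin B$, a transition to $(q',m')$ outputs $P(\sigma)$. Here $m'=1$ if $\sigma=\#$, and $m'=m$ otherwise.
- If $\sigma\in B$, a *live* transition to $(q',0)$ outputs $\sigma$.
- If $\sigma\in B$ and $m=1$, then for each $b\in B$ a playback transition to $(q',1)$ outputs $b$.

If no event of $\gamma_a$ is defined at $q$, there is an *idle* self-loop with command $\gamma$ and output $\varepsilon$. Transitions are also labeled by $\gamma_a$ and $\sigma$.

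Thus, in every session, the attacker may play any earlier record and may switch to the true readings at any time. A transition is *nominal* if $\gamma_a=\gamma$ and it is not a playback transition. The runs with only nominal transitions are those of the ordinary closed loop $\mathcal S/G$.

**Remark 1.** Definition 1 also allows playback to be combined with finite-state insertions, deletions and replacements, such as those of [1]. We work with actual runs, not with the large language of [1], which over-approximates them. All feasible runs count, so the attacker is assumed to pick the most harmful record.

**Example 1.** Let $Q=\{0,\dots,5\}$, $q_0=0$, $Q_m=\{4\}$ and $Q_H=Q-\{5\}$. The transitions are
$$0\xrightarrow{p}0,\quad 0\xrightarrow{\mu}1,\quad 1\xrightarrow{h}2,\quad 1\xrightarrow{l}3,\quad 4\xrightarrow{\#}0,$$
$$2\xrightarrow{\alpha}4,\quad 3\xrightarrow{\beta}4,\quad 2\xrightarrow{\beta}5,\quad 3\xrightarrow{\alpha}5.$$
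All events are observable, $\Sigma_c=\{p,\mu,\alpha,\beta\}$, $B=\{p,h,l\}$ and $\Sigma_c^a=\emptyset$. The supervisor can probe ($p$) and request a measurement ($\mu$). It must answer $h$ by $\alpha$ and $l$ by $\beta$.

Let the supervisor probe exactly $k$ times in session $k$ and then measure. The measurement is reading number $k+1$, and all earlier records have length at most $k$. Hence the measurement is genuine. This supervisor is safe, and $\mathcal S/G$ is nonblocking.

No finite-state supervisor has both properties. If $\mathcal S/G$ is finite and nonblocking, it has a cycle through state 4, so some nominal run contains two equal sessions. In the second one, the attacker plays back the first while the plant produces the opposite measurement. The supervisor then leads the plant to state 5.

## III. Problem Statement

**Supervisory Control Problem for Discrete Event Systems under Replay Attacks (SCPDES-RA):** Given an attacked system $M$ and a Büchi automaton over $T$ that accepts the *forbidden* paths, find a supervisor under which no run is forbidden.

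Two problems for $M_G$ are of particular interest. Both require that no run visit a plant state outside $Q_H$.

- The **basic problem** also requires that $\mathcal S/G$ be deadlock-free. It is the case of SCPDES-RA that forbids the paths that visit an unsafe state or have a nominal prefix ending in an idle transition.
- The **nonblocking problem** also requires that $\mathcal S/G$ be nonblocking with respect to $Q_m$.

Progress is required only in the absence of attacks. The supervisor may therefore shut the plant down once it detects an attack, as in [4].

## IV. State Estimation and Recording Games

The supervisor can compute $Lib(t)$ from its observation. When $rec(t)\notin Lib(t)$, it can discard from its state estimate everything that was just reached by playback. The following game isolates this ability.

A *library* is a finite closed subset of $B^*$, possibly empty. We write $F+w=F\cup Pr(w)$.

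**Definition 2.** A *recording game* has a finite set $V$ of positions, each with a priority in $\mathbb N$. Its configurations are triples $(v,u,F)$ of a position, a record $u\in B^*$ and a library. There are four kinds of positions.

- At an *Opponent position*, Opponent chooses one of the outgoing edges.
- At a *Supervisor position*, Supervisor chooses an edge. Some edges are *fresh* and may be chosen only if $u\notin F$.
- A *writing position* appends a fixed letter of $B$ to $u$ and has one successor.
- An *end position* $e\in V_e$ leads from $(e,u,F)$ to $(next(e),\varepsilon,F+u)$.

Every position has an outgoing edge that is not fresh. Supervisor wins a play if the largest priority seen infinitely often is even.

Let $Win(F)$ be the set of positions $v$ such that Supervisor has a winning strategy from $(v,\varepsilon,F)$. A smaller library allows more fresh edges, so
$$F\subseteq F'\ \Rightarrow\ Win(F')\subseteq Win(F).$$

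We assume that, on every path, the first end position has a priority at least as large as those before it. This is arranged by storing in the position the largest priority of the current session. A play with infinitely many sessions is then decided by its end positions alone.

A *safety game* has only priorities 0 and 1, and no edge from priority 1 to priority 0.

**Proposition 1.** From an instance of SCPDES-RA one can compute, in elementary time, a recording game and a position $v_0$ such that the instance is solvable if and only if $v_0\in Win(\emptyset)$. A winning strategy yields a supervisor, which is computable if the strategy is. For the basic problem, the game can be taken to be a safety game with $2^{O(|Q|+|\Sigma|)}$ positions.

## V. Solutions to the Supervisory Control Problem under Replay Attacks

We view a nonempty library $F$ as a finite tree with subtrees $F_b=\{w:bw\in F\}$, $b\in B$. A family of libraries is *regular* if a finite tree automaton recognizes it. It is *downward closed* if it contains every library included in one of its members.

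A *typing* is a map $\tau$ from libraries to a finite poset $\Lambda$ with greatest element $\top$, such that:

- $F\subseteq F'$ implies $\tau(F)\le\tau(F')$;
- $\tau(F)=op\big((\tau(F_b))_{b\in B}\big)$ for $F\ne\emptyset$, where $op:\Lambda^B\to\Lambda$ is monotone.

We also need a notation for one session. For $W\subseteq V_e\times B^*$, write $(v,F)\Vdash W$ if Supervisor has a strategy from $(v,\varepsilon,F)$ under which every play does one of the following:

- it never visits an end position and satisfies the parity condition;
- its first end position $e$ is reached with a record $w$ such that $(e,w)\in W$.

This relation is preserved when $F$ shrinks or $W$ grows.

**Lemma 1.**

1. Given finitely many regular downward closed families, one can compute a typing such that each family is $\tau^{-1}(D)$ for a downward closed $D\subseteq\Lambda$.
2. For a library $F$ and a regular family $\mathcal R$, the language $\{w:F+w\in\mathcal R\}$ is effectively regular.
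3. If $F$ is a regular closed language and each $\{w:(e,w)\in W\}$ is regular, then $(v,F)\Vdash W$ is decidable. When it holds, a finite-state strategy for it can be computed.

The difficulty is that a fresh word is used up once it is written. We must determine which services Supervisor can provide again and again while the library grows.

**Definition 3.** Fix a typing. A *request* is a triple $(v,O,E)$ with $v\in V$, $O\subseteq V_e$ and $E\subseteq V_e\times\Lambda$, where $E$ is downward closed in its second component. A library $F$ *meets* the request *within* a family $\mathcal U$ if
$$(v,F)\Vdash\{(e,w):(e,\tau(F+w))\in E\ \vee\ (e\in O\wedge F+w\in\mathcal U)\}.$$
A *contract* is a pair $\kappa=(\theta,A)$, where $\theta\in\Lambda$ and $A$ is a set of requests. A family $\mathcal U$ is *$\kappa$-invariant* if every $F\in\mathcal U$ has $\tau(F)\le\theta$ and meets every request of $A$ within $\mathcal U$.

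An outcome in $E$ is an exit that releases Supervisor from the contract. After any other outcome, Supervisor must be ready for the next request. There are finitely many contracts.

Unions and downward closures of $\kappa$-invariant families are $\kappa$-invariant. Hence there is a largest one, $Inv(\kappa)$, and it is downward closed.

**Proposition 2.** For every contract $\kappa$, the family $Inv(\kappa)$ is effectively regular.

For a contract $\kappa=(\theta,A)$ and an exit set $E$, define a finite *summary game*. At $v$, Supervisor picks $O$ with $(v,O,E)\in A$, and Opponent picks $e\in O$. The priority of $e$ is emitted, and play continues at $next(e)$. A player who cannot move loses. Let $Z(\kappa,E)$ be Supervisor's winning region.

**Algorithm 1** (Calculate the winning libraries)

1. Let $R_0(v)$ be the empty family for each $v\in V$.
2. For $k=0,\dots,|V|-1$:
   - Compute a typing and downward closed sets $D_v$ with $R_k(v)=\tau^{-1}(D_v)$.
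   - Let $E_k=\{(e,\theta):\theta\in D_{next(e)}\}$.
   - Let $R_{k+1}(v)=\bigcup\{Inv(\kappa):v\in Z(\kappa,E_k)\}$.
3. Output the families $R_{|V|}(v)$.

**Theorem 1.** In every recording game, $v\in Win(F)$ if and only if $F\in R_{|V|}(v)$. Hence the winning libraries form an effectively regular family. From each of them, a computable winning strategy can be constructed.

**Theorem 2.** The solvability of SCPDES-RA, of the basic problem, and of the nonblocking problem is decidable, in time bounded by a tower of exponentials of elementary height. For a solvable instance, one can construct a program that computes a solution.

**Remark 2.** If $T_r=\emptyset$, the fresh edges are useless and the game is a finite parity game. A solvable instance then has a finite-state solution. Consequently, a finite-state attack model that allows all replay attacks on the plant of Example 1 admits no safe nonblocking supervisor, although the actual problem has one.

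## VI. Supervisors with Finitely Many Revisions

For the basic problem, the finite-state approach of [1] can be recovered in an adaptive form. A regular closed language $\hat F$ defines a finite-state attack model, in which playback is possible exactly when the current record is in $\hat F$.

**Theorem 3.** If the basic problem is solvable, one can construct a solution that maintains a regular language $\hat F\supseteq Lib(t)$ with the following properties.

1. $\hat F$ is revised only at the end of a session whose record is not in $\hat F$. The new language is computed from the old one and that record.
2. Along any observation there are at most $2^{O(|Q|+|\Sigma|)}$ revisions.
3. Between revisions, the commands are issued by a finite automaton computed from $\hat F$.

So the attacker may keep unboundedly many records, while the supervisor buffers the current record and makes lasting use of only boundedly many.

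## VII. Complexity and More Powerful Recorders

TOWER is the class of problems decidable in time bounded by a tower of exponentials of elementary height, with hardness taken under elementary reductions [17]. The next theorem shows that the cost in Theorem 2 cannot be made elementary.

**Theorem 4.** The solvability of SCPDES-RA is TOWER-complete. The basic problem is TOWER-hard even if all events are observable and $\Sigma_c^a=\emptyset$.

Neither of our two assumptions on the recorder can be dropped.

**Theorem 5.** The solvability of the basic problem is undecidable under each of the following changes to the model.

(a) The library contains all factors of earlier records, so that playback may start anywhere in a record.

(b) For each completed session, the library also contains the prefixes of its *true record*, that is, the projection onto $B$ of the events that occurred in the plant.

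## VIII. Conclusions

We have solved the supervisory control problem for a recorder with unbounded memory that stores delivered sessions and plays them from their beginning. The problem is TOWER-complete, and relaxing either restriction as in Theorem 5 makes it undecidable. We have not addressed maximal permissiveness or several independent recorders. It also remains to identify classes of plants for which synthesis has elementary complexity.

## Appendix A. Proof of Proposition 1

A *transcript* is an infinite sequence $\gamma_0\,o_1f_1\,\gamma_1\,o_2f_2\cdots$ with $\gamma_i\in\Gamma$, $o_i\in\Sigma_o$ and $f_i\in\{0,1\}$. A path of $M$ from $y_0$ *matches* it if:

- the nonempty outputs of the path form a finite or infinite prefix of $o_1o_2\cdots$;
- each transition preceded by exactly $i$ nonempty outputs carries $\gamma_i$;
- the transition that outputs $o_i$ is not in $T_r$ when $f_i=1$.

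A transcript is *bad* if a forbidden infinite path matches it, and *good* otherwise.

A Büchi automaton recognizes the bad transcripts. It guesses the path and an accepting run of the specification, and consumes one round of the transcript per nonempty output. In any round it may instead check that an accepting silent continuation exists under the current command. By determinization [18], we obtain in elementary time a deterministic parity automaton for the good transcripts.

The positions of the game store the state of this automaton and inherit its priority. In round $i$, Supervisor picks $\gamma_{i-1}$ and Opponent picks any $o_i\in\Sigma_o$. If $o_i\in B$, this letter is written and Supervisor picks $f_i$, where $f_i=1$ requires a fresh edge. Otherwise $f_i=0$, and if $o_i=\#$ the play passes through an end position. After $t=o_1\cdots o_i$, the record is $rec(t)$ and the library is $Lib(t)$.

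(ONLY IF) Let $\mathcal S$ be a solution. Supervisor plays $\gamma_i=\mathcal S(o_1\cdots o_i)$ and picks $f_i=1$ whenever this is allowed. Consider an infinite matching path. If it outputs $o_i$ by playback, then $f_i=0$, so the current record is in the library. The path is therefore a run under $\mathcal S$ and is not forbidden. Hence the transcript is good.

(IF) Given a winning strategy, let $\mathcal S(t)$ be the command it plays after Opponent has played $t$. Take a run under $\mathcal S$ and let Opponent play its outputs, continued arbitrarily if there are finitely many. The run is feasible, so $f_i=1$ is not allowed when $o_i$ is played back. The run thus matches a good transcript and is not forbidden.

For the basic problem, call a transcript bad if it is matched by a finite path that reaches an unsafe state, or by a finite nominal path that ends in an idle transition. Both directions hold as before, because a finite feasible path that obeys $\mathcal S$ extends to a run by nominal transitions. Badness is now detected by the subset construction on $Q\times\{0,1\}\times\{\text{nominal},\text{not nominal}\}$, with an absorbing state of priority 1. A position also stores at most one command, one output and the phase of the round. This gives the stated size. ∎

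## Appendix B. Proof of Lemma 1

(1) Determinize the automata and take their product. This gives a map $\tau_0$ into a finite set, with $\tau_0(F)=op_0((\tau_0(F_b))_b)$ for $F\neq\emptyset$, whose value determines membership in each family. Define
$$\tau(F)=\{\tau_0(J):J\subseteq F\text{ is a library}\},$$
and order these sets by inclusion. The nonempty sublibraries of $F\ne\emptyset$ correspond to the tuples of sublibraries of the $F_b$. Hence $\tau$ is a typing with
$$op((\theta_b)_b)=\{\tau_0(\emptyset)\}\cup\{op_0((y_b)_b):y_b\in\theta_b\text{ for all }b\}.$$
A library belongs to a downward closed family if and only if all elements of its type are accepting for that family. This condition is downward closed in $\Lambda$.

(2) Let $\tau_0$ recognize $\mathcal R$ as above. We show by induction on $|F|$ that $w\mapsto\tau_0(F+w)$ has effectively regular level sets. The value $\tau_0(F+bw)$ is a computable function of $b$ and $\tau_0(F_b+w)$. If $F=\emptyset$, then $F_b=\emptyset$, and this recursion is a finite automaton reading $w$ from right to left. If $F\neq\emptyset$, then $|F_b|<|F|$ and the induction hypothesis applies.

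(3) Take the product of the game with deterministic automata for $F$ and for the languages $\{w:(e,w)\in W\}$. Turn each end position into a winning or losing sink. The result is a finite parity game, which can be solved with positional strategies [19]. ∎

## Appendix C. Proof of Proposition 2

We build a tree automaton whose states are the contracts.

Let $\kappa=(\theta,A)$, and let $\kappa_b=(\theta_b,A_b)$ for $b\in B$. Write $\vec\theta=(\theta_b)_b$, and write $\vec\theta[b\mapsto x]$ for this tuple with $\theta_b$ replaced by $x$. For an exit set $E$, put
$$E^b=\{(e,x):(e,op(\vec\theta[b\mapsto x]))\in E\}.$$
This set is downward closed in $x$, because $op$ is monotone.

The *root game* of a request $(v,O,E)$ starts at $v$, uses no fresh edges, and stops at the first end position or writing position. Supervisor wins in the following cases:

- the play never stops and satisfies the parity condition;
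- it stops at $e\in V_e$, and $e\in O$ or $(e,op(\vec\theta))\in E$;
- it stops at a position that writes $b$ and has successor $v'$, and $(v',O,E^b)\in A_b$.

Write $(\kappa_b)_b\vdash\kappa$ if $op(\vec\theta)\le\theta$ and Supervisor wins the root game of every request of $A$. Root games are finite, so $\vdash$ is computable.

We will use the following fact. Since $bw\in F$ if and only if $w\in F_b$, the rest of a session from $(v',b,F)$ is the same game as a session from $(v',\varepsilon,F_b)$. Moreover, $F+bw$ has the subtree $F_b+w$ at $b$, and the same other subtrees as $F$.

**Lemma 2 (composition).** Let $(\kappa_b)_b\vdash\kappa$. Let $\mathcal U$ and $\mathcal U_b$ be families such that $\mathcal U$ contains every nonempty $J$ with $J_b\in\mathcal U_b$ for all $b$. Let $F\ne\emptyset$, and suppose that each $F_b$ lies in $\mathcal U_b$, has $\tau(F_b)\le\theta_b$, and meets all requests of $A_b$ within $\mathcal U_b$. Then $\tau(F)\le\theta$, and $F$ meets all requests of $A$ within $\mathcal U$.

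*Proof.* Monotonicity gives $\tau(F)\le op(\vec\theta)\le\theta$. Given $(v,O,E)\in A$, Supervisor first plays a winning strategy of the root game.

If that game stops at an end position $e$, the library is still $F\in\mathcal U$. Either $e\in O$, or $(e,\tau(F))\in E$ by downward closure.

If it stops by writing $b$, Supervisor continues with a strategy by which $F_b$ meets $(v',O,E^b)$ within $\mathcal U_b$. Suppose that the session ends at $e$ with record $bw$. There are two cases.

*Case 1:* $(e,\tau(F_b+w))\in E^b$. Since $\tau(F+bw)\le op(\vec\theta[b\mapsto\tau(F_b+w)])$, we obtain $(e,\tau(F+bw))\in E$.

*Case 2:* $e\in O$ and $F_b+w\in\mathcal U_b$. Then $F+bw\in\mathcal U$.

An infinite session satisfies the parity condition, since this condition does not depend on finite prefixes. ∎

**Lemma 3 (decomposition).** If $\emptyset\neq F\in Inv(\kappa)$, there are contracts $\kappa_b$ with $(\kappa_b)_b\vdash\kappa$ and $F_b\in Inv(\kappa_b)$ for all $b$.

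*Proof.* For $J\in Inv(\kappa)$ with $J\supseteq F$, let $A_b(J)$ be the set of all requests $(v,O,E)$ such that
$$(v,J_b)\Vdash\{(e,w):(e,\tau(J_b+w))\in E\ \vee\ (e\in O\wedge J+bw\in Inv(\kappa))\}.\tag{1}$$
When $J$ grows, $\tau(J_b)$ can only increase. The set $A_b(J)$ can only shrink, because $E$ and $Inv(\kappa)$ are downward closed. Both quantities have finite range. Hence there is $J^*\in Inv(\kappa)$ with $J^*\supseteq F$ such that all $\tau(J_b)$ and $A_b(J)$ are constant on
$$\mathcal V=\{J\in Inv(\kappa):J\supseteq J^*\}.$$
Let $\theta_b$ and $A_b$ be these constant values, and let $\kappa_b=(\theta_b,A_b)$.

The family $\mathcal V_b=\{J_b:J\in\mathcal V\}$ is $\kappa_b$-invariant. Indeed, for $J\in\mathcal V$ we have $\tau(J_b)=\theta_b$, and (1) holds for each request of $A_b$. If $J+bw\in Inv(\kappa)$, then $J+bw\in\mathcal V$, and so $J_b+w\in\mathcal V_b$. Therefore $J^*_b\in Inv(\kappa_b)$, and $F_b\in Inv(\kappa_b)$ by downward closure.

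It remains to check $\vdash$. We have $op(\vec\theta)=\tau(J^*)\le\theta$. Let $(v,O,E)\in A$, and take a strategy by which $J^*$ meets it within $Inv(\kappa)$. This strategy uses no fresh edge before a letter is written, since $\varepsilon\in J^*$. So it can be played in the root game.

An infinite play satisfies the parity condition. A play that stops at an end position $e$ has $e\in O$ or $(e,\tau(J^*))\in E$. Finally, suppose that the play writes $b$ and moves to $v'$. Since
$$\tau(J^*+bw)=op(\vec\theta[b\mapsto\tau(J_b^*+w)]),$$
the rest of the strategy establishes (1) for $J^*$ and the request $(v',O,E^b)$. Thus this request is in $A_b$, and Supervisor wins the root game. ∎

For a set $X$ of contracts, define regular families $Acc_X(\kappa)$ as follows.

- $\emptyset\in Acc_X(\kappa)$ if and only if $\kappa\in X$.
- A nonempty $F$ is in $Acc_X(\kappa)$ if and only if $F_b\in Acc_X(\kappa_b)$ for all $b$, for some $(\kappa_b)_b\vdash\kappa$.

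Let $\Psi(X)$ be the set of contracts $\kappa=(\theta,A)$ such that $\tau(\emptyset)\le\theta$ and $\emptyset$ meets every request of $A$ within $Acc_X(\kappa)$. The operator $\Psi$ is monotone, and it is computable by parts 2 and 3 of Lemma 1. Its greatest fixed point $X^*$ is therefore computable. We prove that
$$Inv(\kappa)=Acc_{X^*}(\kappa).$$

($\supseteq$) We claim that, for all $\kappa=(\theta,A)$, each $F\in Acc_{X^*}(\kappa)$ has $\tau(F)\le\theta$ and meets all requests of $A$ within $Acc_{X^*}(\kappa)$. Use induction on $|F|$. For $F=\emptyset$, the claim follows from $X^*=\Psi(X^*)$. For $F\neq\emptyset$, it follows from Lemma 2. So $Acc_{X^*}(\kappa)$ is $\kappa$-invariant.

($\subseteq$) Let $X_0=\{\kappa:\emptyset\in Inv(\kappa)\}$. Lemma 3 and induction on $|F|$ give $Inv(\kappa)\subseteq Acc_{X_0}(\kappa)$ for all $\kappa$. If $\kappa\in X_0$, then $\emptyset$ meets its requests within $Inv(\kappa)$, and hence within $Acc_{X_0}(\kappa)$. Thus $X_0\subseteq\Psi(X_0)$, which implies $X_0\subseteq X^*$. It follows that $Inv(\kappa)\subseteq Acc_{X^*}(\kappa)$. ∎

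## Appendix D. Proof of Theorem 1

By Proposition 2, each $R_k(v)$ is effectively regular and downward closed, so Algorithm 1 is well defined. We prove two statements by induction on $k$.

(S$_k$) If $F\in R_k(v)$, one can construct a computable winning strategy from $(v,\varepsilon,F)$.

(C$_k$) If $v\in Win(F)$ and $|Win(F)|\le k$, then $F\in R_k(v)$.

Both are vacuous for $k=0$, and for $k=|V|$ they give the theorem. Assume them for $k$, and write $E=E_k$. By definition,
$$(e,\tau(J))\in E\iff J\in R_k(next(e)).$$

*Proof of* (S$_{k+1}$). Let $F\in Inv(\kappa)$ and $v\in Z(\kappa,E)$. Supervisor follows a positional winning strategy of the summary game. When that strategy picks $O$ at $v'$, Supervisor plays the session so as to meet $(v',O,E)$ within $Inv(\kappa)$. Such a session strategy can be computed by Lemma 1.

If the outcome is in $E$, Supervisor switches to the winning strategy given by (S$_k$). Otherwise the session ends at some $e\in O$ with the library still in $Inv(\kappa)$, and $e$ is taken as Opponent's move in the summary game.

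A play with an infinite session satisfies the parity condition. In a play with infinitely many sessions and no switch, the end positions form a winning play of the summary game. So Supervisor wins in all cases.

*Proof of* (C$_{k+1}$). Let $v\in Win(F)$ and $|Win(F)|\le k+1$. Define
$$\mathcal U=\{J\supseteq F:Win(J)=Win(F)\}.$$
Every library that lies between $F$ and a member of $\mathcal U$ is in $\mathcal U$. For $J\in\mathcal U$, let $A(J)$ be the set of requests that $J$ meets within $\mathcal U$. By the preceding observation, $A(J)$ can only shrink when $J$ grows in $\mathcal U$.

Choose $J^*\in\mathcal U$ with $A=A(J^*)$ minimal. Then $A(J)=A$ on $\mathcal U^*=\{J\in\mathcal U:J\supseteq J^*\}$. Hence $\mathcal U^*$ is invariant for the contract $\kappa=(\top,A)$. This gives $J^*\in Inv(\kappa)$, and so $F\in Inv(\kappa)$.

It remains to show that $v\in Z(\kappa,E)$. Fix a winning strategy $f$ from $(v,\varepsilon,J^*)$. While playing the summary game, Supervisor maintains a finite play consistent with $f$. This play ends in $(v',\varepsilon,J)$, where $v'$ is the current position of the summary game and $J\in\mathcal U^*$.

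Let $O$ be the set of $e\in V_e$ such that some continuation consistent with $f$ ends the current session at $e$ with a record $w$ satisfying $J+w\in\mathcal U$. Consider a continuation consistent with $f$ that ends the session at $(e,w)$ with $J+w\notin\mathcal U$. Then $Win(J+w)\subsetneq Win(F)$, so $|Win(J+w)|\le k$. Also $next(e)\in Win(J+w)$, because $f$ is winning. By (C$_k$), $(e,\tau(J+w))\in E$. Continuations that never end the session satisfy the parity condition.

Thus $J$ meets $(v',O,E)$ within $\mathcal U$, that is, $(v',O,E)\in A(J)=A$. Supervisor picks this $O$. When Opponent picks $e\in O$, the maintained play is extended by a continuation witnessing $e\in O$, and its library stays in $\mathcal U^*$.

Supervisor can therefore always move. An infinite play of the summary game lists the end positions of a play consistent with $f$, so Supervisor wins it. ∎

## Appendix E. Proof of Theorem 2

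For SCPDES-RA and the basic problem, combine Proposition 1 and Theorem 1. Each iteration of Algorithm 1 costs a fixed number of exponentials in the sizes of the game and of the automata for $R_k$. There are $|V|$ iterations, and $|V|$ is elementary in the input size. This gives the time bound.

For the nonblocking problem, note that the proofs use only the finiteness of $\Gamma$. Extend each command to a pair $(\gamma,\nu)$, where $\nu:Q\to\Sigma$ is a hint that does not affect the plant. Forbid the paths that visit an unsafe state, together with the nominal paths that do one of the following:

- at some plant state $q\notin Q_m$, take a transition with a command $(\gamma,\nu)$ such that $\nu(q)\notin\gamma$ or $\delta(q,\nu(q))$ is undefined;
- from some point on, avoid $Q_m$ and always execute the hinted event.

This specification is $\omega$-regular. If a supervisor satisfies it, then following the hints from any point of a nominal run leads to $Q_m$. So $\mathcal S/G$ is nonblocking.

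Conversely, let $\mathcal S$ be safe with $\mathcal S/G$ nonblocking. The future of $\mathcal S/G$ depends only on the plant state $q$ and the observation $t$. For each reachable pair $(q,t)$ with $q\notin Q_m$, let the hint be the first event of a shortest continuation to $Q_m$. Following a hint decreases this distance, so no run is forbidden. ∎

## Appendix F. Proof of Theorem 3

Use the safety game of Proposition 1, and allow $F$ to be any closed subset of $B^*$. Then
$$Win(F)=\bigcap\{Win(J):J\subseteq F\text{ is a finite library}\}.\tag{2}$$
The inclusion $\subseteq$ is monotonicity. For the converse, let $v\notin Win(F)$. The game is finitely branching, so Opponent can force priority 1 within some number $n$ of moves. Only records of length at most $n$ are tested during these moves. Hence $v\notin Win(F\cap B^{\le n})$.

We use Rabin's theorems on the infinite tree $B^*$ [19]. Monadic second-order (MSO) logic on this tree is decidable. If an MSO formula with one free set variable is satisfiable, then a regular set satisfying it can be computed. In particular, MSO-definable sets of words are effectively regular. By (2) and Theorem 1, "$v\in Win(F)$" is an MSO property of $F$.

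Call $F$ *saturated* if $Win(F+w)\neq Win(F)$ for every $w\notin F$. By (2), the winning set of the union of a chain is the intersection of the winning sets. By Zorn's lemma, every closed $F$ thus has a maximal closed superset $\hat F$ with $Win(\hat F)=Win(F)$, and $\hat F$ is saturated. For regular $F$, being a saturated closed superset with the same winning set is an MSO property. So a regular such $\hat F$ can be computed.

Supervisor starts with such an extension of $\emptyset$. At the start of each session, $\hat F$ is regular and saturated, it contains the true library, and the current position $v$ is in $Win(\hat F)$. Therefore
$$(v,\hat F)\Vdash\{(e,w):next(e)\in Win(\hat F+w)\}.$$
For each $e$, the set of such $w$ is MSO-definable and hence regular. Lemma 1 provides a finite-state strategy, and this strategy is legal for the true library.

If the session ends with $w\in\hat F$, nothing changes. Otherwise $\hat F$ is replaced by a regular saturated extension of $\hat F+w$ with the same winning set as $\hat F+w$. Each revision strictly shrinks $Win(\hat F)$, so there are at most $|V|$ revisions. Positions of priority 1 are absorbing and lie in no winning set, so they are never visited. Proposition 1 turns this strategy into the required supervisor. ∎

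## Appendix G. Proof of Theorems 4 and 5(a)

Membership in TOWER is part of Theorem 2.

A *data word* is a finite sequence of pairs $(c,d)$, with a label $c$ from a finite set $C$ and a value $d\in\mathbb N$. We use two known facts about first-order sentences with label predicates and the order on positions.

- Their satisfiability over finite words is TOWER-hard [20], [17].
- If equality of values may also be tested, their satisfiability over data words is undecidable [21].

From a sentence $\varphi$ we build an instance of the basic problem that is solvable if and only if $\varphi$ has no model. For Theorem 4, $\varphi$ does not test values. For Theorem 5(a), it may, and the library consists of factors.

*Step 1: Normal form.* Append a last position with a new label $\dashv\,\in C$ and relativize the quantifiers. We then seek a model in which $\dashv$ labels the last position and no other. Write $\varphi=\mathsf Q_1x_1\cdots \mathsf Q_kx_k\,\psi$, where $\psi$ is a positive Boolean combination of the atoms in the table below.

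Let $B=C\cup\{\triangleright,\circ,1,z_0,\dots,z_k,\bot\}$ and $N=C\cup\{\circ,1\}$. The pair $(c,d)$ is encoded by the *block* $\circ1^dc$. A *code* is $\triangleright$ followed by one or more blocks, of which only the last may contain $\dashv$.

*Step 2: An auxiliary game.* Supervisor and Opponent play $k+2$ sessions.

In session 0, Opponent writes a code $w_0$ that ends in $\dashv$, followed by $z_0$.

In session $i$, $1\le i\le k$, Opponent writes a code $w_i$ block by block. After each block, one player decides whether to stop: Opponent if $\mathsf Q_i=\exists$, and Supervisor if $\mathsf Q_i=\forall$. Stopping is forced after $\dashv$. Then $z_i$ is written.

In the last session, the players descend through the formula $\psi'=\psi\wedge\bigwedge_{i=1}^k(x_i\le x_0)$ to an atom. Supervisor chooses at conjunctions and Opponent at disjunctions. The atom determines three languages.

| Atom | $U$ | $U_1$ | $U_2$ |
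|---|---|---|---|
| $x_i\le x_j$ | $\triangleright N^*$ | $z_i$ | $N^*z_j$ |
| $x_i<x_j$ | $\triangleright N^*$ | $z_i$ | $N^+z_j$ |
| $c(x_i)$ | $\triangleright N^*c$ | $z_i$ | $z_i$ |
| $d(x_i)=d(x_j)$ | $\circ1^*$ | $Cz_i$ | $Cz_j$ |
| $d(x_i)<d(x_j)$ | $\circ1^*$ | $Cz_i$ | $1^+Cz_j$ |

Opponent writes a word of $U$, Supervisor picks $s\in\{1,2\}$, and Opponent writes a word of $U_s$. Opponent wins if the play finishes and the word of the last session is in the library. Supervisor wins all other plays.

Opponent wins from an atom if there are $u\in U$, $u_1\in U_1$ and $u_2\in U_2$ with both $uu_1$ and $uu_2$ in the library. Otherwise Supervisor wins, by choosing a side on which $u$ has no such completion.

The letter $\triangleright$ occurs only at the start of a record, and $z_i$ only after $w_i$. So, for either kind of library, the first three rows test respectively that $w_i$ is a prefix of $w_j$, that it is a proper prefix, and that it ends in $c$. For the library of factors, the last two rows compare the values in the last blocks of $w_i$ and $w_j$. If every $w_i$ is a prefix of $w_0$, each $w_i$ denotes a position of $w_0$, and all atoms have their intended meaning.

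If $\varphi$ has a model, Opponent writes its code as $w_0$. In each session $i=1,\dots,k$, Opponent copies $w_0$, stopping at a witness if $\mathsf Q_i=\exists$. Then $\psi'$ is true, and Opponent wins.

If $\varphi$ has no model, consider a universal session $i$ in which $w_1,\dots,w_{i-1}$ are prefixes of $w_0$. Supervisor picks a position $n$ of $w_0$ that keeps the remaining formula false, and stops after $n$ blocks. If $w_i$ is a prefix of $w_0$, it has exactly $n$ blocks, since $\dashv$ occurs only at the end of $w_0$. Hence either some $w_i$ is not a prefix of $w_0$, or $\psi$ is false. In both cases $\psi'$ is false, and Supervisor wins.

*Step 3: The plant.* The auxiliary game is played on a finite graph of size polynomial in $|\varphi|$, whose vertices we take as plant states. All events are observable, and $\Sigma_c^a=\emptyset$. Choices of Supervisor are controllable events outside $B$, and choices of Opponent are uncontrollable events outside $B$. A letter is written by a state at which that letter is the only event. The letters and $\#$ are uncontrollable.

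There is one exception. The state that writes the last letter of the last session has two events: that letter, leading to a state $g_1$, and $\bot$, leading to a state $g_2$. At both $g_1$ and $g_2$ there are controllable events $\alpha_1,\alpha_2\notin B$. At $g_s$, the event $\alpha_s$ leads to a safe state with an uncontrollable self-loop, and the other event leads to the only unsafe state.

Suppose that Supervisor has a winning strategy. The supervisor follows it, enabling exactly the chosen event. The choices are reported truthfully and each letter produces one reading, so the supervisor knows the plant state until $g_1$ or $g_2$ is reached. If it receives a reading that the plant cannot have produced, it disables all controllable events forever. This is safe, and it never happens on a nominal run.

In the remaining case, the library is that of the auxiliary game. The last record is not in the library: either it ends in $\bot$, which was never recorded, or this follows from the strategy being winning. So the last reading is live. The supervisor knows $g_s$ and enables $\alpha_s$ only. This solves the basic problem.

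Suppose that Opponent has a winning strategy and that $\mathcal S$ is a solution. By deadlock-freeness, $\mathcal S$ enables some choice at each Supervisor vertex reached nominally. Playing Opponent's strategy against these choices gives a nominal path to $g_1$ whose last record is in the library. There $\mathcal S$ must enable $\alpha_1$. Now let the attacker play back that record throughout the last session, while the plant executes $\bot$ as its last letter. The observation is the same, and the plant is in $g_2$. Then $\alpha_1$ leads to the unsafe state, a contradiction.

Thus the instance is solvable if and only if $\varphi$ has no model. Since TOWER is closed under complement, both statements follow. ∎

## Appendix H. Proof of Theorem 5(b)

Take a deterministic Turing machine on blank input that makes at least one step. Write its configurations as words over an alphabet $\Omega$, padded with blanks. The one-step relation on configurations of equal length is recognized by a trim deterministic automaton over $\Omega\times\Omega$. The machine halts if and only if a halting configuration is reachable in this relation from some padded initial configuration.

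Let $B=\Omega\cup\{z_0,z_1\}$, and read the indices of $z$ modulo 2. The other events are $\#$, the pairs in $\Omega\times\Omega$, and $\lambda_1,\lambda_2,\alpha$. Only $\lambda_1$ and $\lambda_2$ are unobservable. We set $\Sigma_c=\{\lambda_2,\alpha\}$ and $\Sigma_c^a=\{\lambda_2\}$.

In session 0, the plant writes a padded initial configuration followed by $z_0\#$. Then $\lambda_1$ or $\lambda_2$ sends it permanently into copy 1 or copy 2 of the following component.

In session $i\ge1$, the plant generates a sequence of pair events that encodes a step $(x,x')$. Each pair event $(a,a')$ is followed by the letter $a$ in copy 1, and by $a'$ in copy 2. The session ends with $z_{i-1}\#$ in copy 1, and with $z_i\#$ in copy 2. After that, the only possible event is $\alpha$. In copy 2, $\alpha$ leads to the only unsafe state if $x'$ is halting. In all other cases it starts the next session.

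Suppose that the machine halts through configurations $c_0,\dots,c_n$ of equal length. In copy 1 there is a nominal path that starts with $c_0$ and whose sessions encode the steps $(c_{i-1},c_i)$. A solution must enable $\alpha$ after each of these sessions. Let the attacker enable $\lambda_2$, and let the same steps occur in copy 2. In session $i$, the attacker plays back $c_{i-1}z_{i-1}$, which is the true record of session $i-1$. The observation is the same as in copy 1, so the unsafe state is reached. Hence there is no solution.

Suppose that the machine does not halt. Let the supervisor disable $\lambda_2$, and enable $\alpha$ exactly when its observation is one that copy 1 can generate without attack. Then $\mathcal S/G$ is deadlock-free.

Consider a run in copy 2. We show by induction that, as long as $\alpha$ has been enabled after every session, each delivered or true record is a reachable configuration followed by $z_0$ or $z_1$. This holds for session 0, in which the library is empty.

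Let session $i$ encode $(x,x')$, and suppose that $\alpha$ is enabled after it. The delivered record is then $xz_{i-1}$, while the true record is $x'z_i$. Their last letters differ, so the last reading was played back and $xz_{i-1}$ is in the library. By the induction hypothesis, $x$ is reachable. Hence $x'$ is reachable, and therefore not halting. The unsafe state is never entered.

The instance is thus solvable if and only if the machine does not halt. ∎
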